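# Online Set Multicover Without Listing the Sets: Nearly Tight Bounds with an Exact Pricing Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online allocation of radio resources to device-to-device links has been modeled as online set multicover, with n devices as elements and m maximal interference-free groups as sets. The known O(log m log n)-competitive algorithms keep a weight for every set, although m may be exponential in n. Offline, one only needs a pricing oracle, which returns a set of maximum total weight. We determine what this oracle can achieve online, for a fixed family of unit-cost sets that may be bought repeatedly and for requirements that never decrease. Suppose that log m grows faster than every power of log n. With polynomially many exact oracle calls, the optimal randomized competitive ratio is $\exp\big((1+o(1))\sqrt{2\ln n\,\ln\ln m}\big)$ when $\log m=n^{o(1)}$. When $\log m=n^\beta$ for a fixed $0<\beta\le1$, it is $n^{\rho(\beta)+o(1)}$, where $\rho(\beta)=\min_{\ell\ge1}\big(1+\beta\binom{\ell}{2}\big)/(\ell+1)$. Thus the static ratio $\sqrt n$ can be beaten for every $\beta<1/2$, but no ratio polynomial in log m and log n is possible in general. The lower bounds are unconditional.**

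## I. INTRODUCTION

Device-to-device (D2D) communication lets several transmitters in one cell share a resource block, provided they interfere little with one another. Lee et al. [2] allocate blocks by covering the devices with maximal interference-free sets (MIFSs). Kuhnle, Li and Thai [1] observed that recomputing this cover after every change is slow and disturbs devices that are already served. They replaced it with an online set multicover algorithm of competitive ratio $O(\log m\log n)$, for $n$ devices and $m$ MIFSs.

As the conclusion of [1] notes, this approach needs all the MIFSs beforehand. Its time and memory grow with $m$, which is usually far larger than $n$. The general algorithms for online covering [3], [4], [5] have the same limitation.

Offline, the remedy is standard. The greedy algorithm and column generation only ever ask for a set of maximum weight under given nonnegative element weights. A routine that answers this question is a *pricing oracle*. We ask whether the same oracle suffices online.

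To our knowledge, the best ratio previously available with polynomially many pricing calls, when the sets are too many to list, was $O(\sqrt n)$. It comes from fixing a greedy cover in advance, as in universal set cover [7]. We show that the true answer is governed by the function

$$\Lambda(n,D)=\min_{\ell=1,2,\dots}\Big(n\,D^{\binom{\ell}{2}}\Big)^{1/(\ell+1)},\qquad D\ge2, \tag{1}$$

evaluated at $D\approx\log m$. All our results concern a fixed family of unit-cost sets, with no departures. Our contributions are the following.

- We give a randomized algorithm for online set cover that uses $\mathrm{poly}(n)$ time and exact pricing calls. Its ratio is $O(\Lambda(n,\Delta)\log n)$, where $\Delta=O(\log m\log n)$. It extends to multicover with repeated purchases at the cost of another factor $O(\log n)$ (Theorems 1 and 2).
- We prove that every randomized algorithm making $Q$ calls has ratio $\Omega(\Lambda(n,D)/\log(nQ))$, where $D=\Theta\big(\log m/(\log n\log(nQ))\big)$, provided $D\ge2$. This holds even when one set covers all requests (Theorem 3).
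- We show that the ratio returns to $\Omega(\sqrt n)$ for deterministic algorithms with fewer than $m-n$ calls. The same holds for randomized algorithms with an adversarial 5-approximate oracle, once $\log m$ exceeds a constant times $\log n\log(nQ)$ (Theorem 4).

For $\log m=n^\beta$, the resulting exponents of $n$ begin as follows.

| Range of $\beta$ | Achievable with the full list | Optimal with $\mathrm{poly}(n)$ calls |
|---|---|---|
| $[1/2,\,1]$ | $1/2$ | $1/2$ |
| $[1/5,\,1/2]$ | $\beta$ | $(1+\beta)/3$ |
| $[1/9,\,1/5]$ | $\beta$ | $(1+3\beta)/4$ |
| $[1/14,\,1/9]$ | $\beta$ | $(1+6\beta)/5$ |

Section II defines the problem. Section III presents the algorithms, and Section IV the lower bounds. Section V discusses related work, and Section VI concludes.

## II. MODEL AND PROBLEM DEFINITION

### A. Network Model

Let $E$ be a known set of $n\ge4$ potential devices, which we call elements. Let $\mathcal S$ be a fixed family of subsets of $E$ whose union is $E$. In the application, $\mathcal S$ consists of the MIFSs, and *buying* a set means assigning one resource block to it. We assume nothing about how interference arises. The algorithm knows a bound $m\ge|\mathcal S|$ with $3\le m\le2^n$.

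We write $w(A)=\sum_{e\in A}w_e$, and $\log$ denotes the binary logarithm.

### B. Pricing Oracle

Given $w\in\mathbb R_{\ge0}^E$, the oracle returns a set $S\in\mathcal S$ maximizing $w(S)$, with ties broken arbitrarily. The algorithm has no other access to $\mathcal S$, and it buys only sets that the oracle has returned. If it wants a set containing a particular group of elements, one call on the indicator vector of the group finds such a set whenever there is one.

A *packing* of $Y\subseteq E$ is a vector $y\ge0$, supported on $Y$, with $y(S)\le1$ for all $S\in\mathcal S$. Let $\tau(Y)$ be the maximum of $y(Y)$ over packings. By LP duality, $\tau(Y)$ is the cost of an optimal fractional cover of $Y$. Hence $\tau$ is monotone and subadditive, and $1\le\tau(Y)\le|Y|$ for nonempty $Y$.

The pricing oracle is a separation oracle for the packing constraints. The ellipsoid method therefore finds an optimal packing with $\mathrm{poly}(n)$ time and calls [8].

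### C. Problem Definition

**Problem 1** (Online Set Multicover with a Pricing Oracle). *Each element $e$ has an integer requirement $r_e$, initially zero. Each request raises one requirement. Before the next request, the algorithm must buy sets so that every $e$ lies in at least $r_e$ purchased sets, counted with multiplicity. Purchases are irrevocable, and the cost is their number.*

*Online set cover* is the case $r_e\le1$. Its input is a sequence of distinct elements.

We allow one MIFS to receive several blocks, whereas the integer program in [1] uses each set at most once. The two versions coincide for set cover, so our lower bounds apply to both.

## III. SOLUTIONS

**Definition** (Competitive ratio). An algorithm has competitive ratio $\alpha$ if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ for every family, every valid oracle and every request sequence fixed in advance. Here OPT is the optimal offline cost.

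The algorithm first buys large sets greedily, so that every set is small on the remaining elements. It then keeps a short *watch list* of elements, such that requests missed by the list are cheap to cover. Finally, it cuts the list into small groups and solves each group recursively.

Throughout this section,

$$d=\lceil\ln m\rceil,\qquad \gamma=\lceil\log(4n)\rceil,\qquad \Delta=768\,d\gamma .$$

### A. Online Set Cover

*1) Potential Function:* Fix $V\subseteq E$ and $s>0$ such that $|S\cap V|\le s$ for all $S\in\mathcal S$. Fix also $1\le k\le2n$, a guess for the optimum. For now assume $s>d$, and put $p=d/s$.

For $R\subseteq V$, let $R_p$ contain each element of $R$ independently with probability $p$. For $w\ge0$ supported on $V$, for $A\subseteq V$ and for $e\in R$, define

$$f(w,A)=\max_{S\in\mathcal S}\big(w(S)+|S\cap A|\big),$$

$$\Phi(w,R)=\mathbb E f(w,R_p)-\frac{w(V)}{k},$$

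$$\nu_e(w,R)=\mathbb E\big[f(w,R_p\cup\{e\})-f(w,R_p\setminus\{e\})\big].$$

One oracle call evaluates $f$. The bracket in $\nu_e$ always lies in $[0,1]$.

**Lemma 1.** *The potential $\Phi$ has the following properties.*

1. *$\Phi(0,V)\le3d$. If $w$ is supported on a set $X$ with $\tau(X)\le k$, then $\Phi(w,R)\ge0$.*
2. *For $e\in R$, we have $\Phi(w,R\setminus\{e\})=\Phi(w,R)-p\,\nu_e(w,R)$.*
3. *Let $Y\subseteq R$ satisfy $\nu_e(w,R)\le1/(4k)$ for all $e\in Y$, and let $y$ be an optimal packing of $Y$. Then for every $R'\subseteq R\setminus Y$,*

$$\Phi(w+y/2,R')\le\Phi(w,R)-\frac{\tau(Y)}{4k}.$$

*Proof.* (1) By Jensen's inequality,

$$\exp\big(\mathbb E f(0,V_p)\big)\le\sum_{S\in\mathcal S}\mathbb E\exp(|S\cap V_p|)\le m(1+2p)^s\le\exp(3d).$$

If $w\ne0$ is supported on $X$, then $w/\max_S w(S)$ is a packing of $X$. So $w(V)\le k\max_S w(S)\le k f(w,A)$ for every $A$.

(2) Condition on whether $e\in R_p$.

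(3) We claim that for every $A\subseteq R$,

$$f(w+y/2,A\setminus Y)\le f(w,A)+\sum_{e\in Y}y_e\big[f(w,A\cup\{e\})-f(w,A\setminus\{e\})\big]. \tag{2}$$

Let $S$ attain the left side. We may assume that this value exceeds $f(w,A)$. Since $y(S)\le1$,

$$w(S)+|S\cap(A\setminus Y)|>f(w,A)-\tfrac12. \tag{3}$$

If $S$ contained an element of $A\cap Y$, then (3) would give $w(S)+|S\cap A|>f(w,A)$, which is impossible. So every $e\in S\cap Y$ lies outside $A$. For such $e$, (3) gives

$$f(w,A\cup\{e\})>f(w,A)+\tfrac12=f(w,A\setminus\{e\})+\tfrac12 .$$

The sum in (2) is therefore at least $y(S)/2$. The left side is at most $f(w,A)+y(S)/2$, so (2) holds.

Now take $A=R_p$ and average. In passing from $(w,R)$ to $(w+y/2,R\setminus Y)$, the first term of $\Phi$ grows by at most $\tau(Y)/(4k)$. The subtracted term grows by exactly $\tau(Y)/(2k)$. Shrinking $R\setminus Y$ to $R'$ cannot increase $\Phi$. □

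The decrease in part 3 is proportional to the cost of covering a whole batch $Y$. This will make the final ratio independent of OPT.

*2) The Watch List:* Let distinct requests $x_1,\dots,x_T\in V$ arrive, with $\tau(\{x_1,\dots,x_T\})\le k$. Step $t$ handles $x_t$, and step 0 precedes all requests. The list only grows, by appending elements.

Let $R_t$ be the set of elements of $V$ that are neither requested nor listed by the end of step $t$. For $a<t$, put

$$Y(a,t)=\{x_{a+1},\dots,x_t\}\cap R_a .$$

These are the requests in $(a,t]$ that were absent from the list at the end of step $a$.

Algorithm 1 estimates $\Phi$ and $\nu_e$ to additive error $\varepsilon=1/(32n)$, using fresh samples each time. We have $0\le f(w,A)-f(w,\emptyset)\le n$. So by Hoeffding's inequality, $\mathrm{poly}(n)$ samples make the failure probability of an estimate smaller than any prescribed inverse polynomial. Until Theorem 1 we assume that all estimates are accurate.

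**Algorithm 1: Watch list, for $s>d$.** If $s\le d$, the list stays empty.

```
Clean(w):
    while some e in R has estimated ν_e(w,R) ≥ 3/(16k):
        remove one such e from R and append it to the list
        recompute the estimates

Step 0:
    w_0 := 0;  R := V;  Clean(w_0);  R_0 := R

Step t ≥ 1:
    R := R \ {x_t}
    for a = 0,...,t-1:
        c_a := w_a + (1/2)·(an optimal packing of Y(a,t))
    w_t := the vector c_a with the least estimated Φ(c_a,R)
    Clean(w_t);  R_t := R
```

**Lemma 2.** *The list has at most $32ks$ entries. Moreover, for all $0=t_0<t_1<\dots<t_j\le T$,*

$$\sum_{i=1}^{j}\tau\big(Y(t_{i-1},t_i)\big)\le16kd. \tag{4}$$

*Proof.* Suppose first that $s\le d$. Weight $1/s$ on every request is a packing, so $T\le ks\le kd$. The sum in (4) is at most $T$.

Now let $s>d$, and note that $\varepsilon\le1/(16k)$. An element has $\nu_e\ge1/(8k)$ at the moment it is listed. At the end of step $a$, every $e\in R_a$ has $\nu_e(w_a,R_a)\le1/(4k)$.

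Write $\Phi_t=\Phi(w_t,R_t)$, and let $h_t$ be the number of elements listed in step $t$. Each $w_t$ is supported on requests. Parts 1 and 2 of Lemma 1 give

$$\Phi_t\ge0,\qquad \Phi_0\le3d-\frac{p\,h_0}{8k}.$$

For every $a<t$ we have $R_{t-1}\setminus\{x_t\}\subseteq R_a\setminus Y(a,t)$, so part 3 applies to the candidate $c_a$. The chosen vector $w_t$ is within $2\varepsilon$ of the best candidate. Applying part 2 to the cleaning, we obtain

$$\Phi_t\le\Phi_a-\frac{\tau(Y(a,t))}{4k}-\frac{p\,h_t}{8k}+2\varepsilon. \tag{5}$$

Since $T\le n$, we have $3d+2\varepsilon T\le4d$. Summing (5) along $t_0,\dots,t_j$ gives (4). Summing it along $0,1,\dots,T$ gives $\sum_t h_t\le32kd/p=32ks$. □

*3) Splitting the List into Groups:* The recursion needs fixed ground sets, but the list changes over time. We therefore take snapshots of it at several time scales.

**Lemma 3.** *Let $U\subseteq E$, let $g\ge1$ be an integer, and let a nonempty set $X\subseteq U$ of requests arrive online. There is a procedure, using $\mathrm{poly}(n)$ time and calls, with the following properties.*

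1. *It selects at most $3072\,\tau(X)\,|U|/(g\Delta)$ sets.*
2. *On arrival, each request is either covered by a selected set or sent to one group $G\subseteq U$ that contains it and has $|G|\le g$.*
3. *If $X_G$ denotes the set of requests sent to $G$, then $\sum_G\tau(X_G)\le\Delta\,\tau(X)$.*

*Proof.* On each arrival, let $k$ be the least power of two that is at least the value of $\tau$ on the requests so far, including the new one. A *phase* is a maximal period with constant $k$, and each phase starts afresh. The values of $k$ are at most $2n$ and sum to at most $4\tau(X)$.

At the start of a phase put $s=gd\gamma/k$ and $V=U$. While some set contains more than $s$ elements of $V$, select it and delete its elements from $V$. This selects at most $|U|k/(gd\gamma)$ sets. Summing over phases proves property 1.

Run Algorithm 1 on the requests of the phase that lie in $V$. Cut the list into consecutive *pages* of $g$ entries. Let $K_a$ be the contents of the unfinished page at the end of step $a$, possibly empty.

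For each *level* $i=0,\dots,\log k$, define checkpoints as follows. Step 0 is a checkpoint. If $a$ is the latest checkpoint, the next is the first $t$ with $\tau(Y(a,t))\ge2^i$. The checkpoints divide the steps $1,\dots,T$ into intervals $(a,a']$, the last of which may end at $T$ without a checkpoint.

Put $P=16kd$. By (4), level $i$ has at most $P/2^i$ positive checkpoints, and hence at most $2P/2^i$ intervals. One request raises $\tau$ by at most 1, so each level-$i$ interval satisfies

$$\tau(Y(a,a'))\le2^i+1. \tag{6}$$

Let $a_i(t)<t$ be the last level-$i$ checkpoint before $t$. Send $x_t$ according to the first applicable rule.

- **(a)** If $x_t$ is on a page completed before step $t$, send it to that page.
- **(b)** If $x_t$ was listed by the end of step $a_i(t)$ for some $i$, take the largest such $i$ and send it to $K_{a_i(t)}$.
- **(c)** Otherwise send it to $\{x_t\}$.

In rule (b) the page of $x_t$ was unfinished before step $t$, so $x_t\in K_{a_i(t)}$. This proves property 2.

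For property 3, subadditivity allows us to split each $X_G$ into parts and add their values of $\tau$.

Rule (a) uses at most $32ks/g=32d\gamma$ pages, and each contributes at most $k$.

If rule (c) applies, then $x_t\in Y(a_0(t),t)$, so $t$ is a level-0 checkpoint. This rule contributes at most $P$.

Rule (b) with $i=\log k$ involves at most $2P/k$ intervals, each contributing at most $k$. For $i<\log k$, consider the common refinement of the intervals of levels $i$ and $i+1$. It has at most $3P/2^i$ pieces. Within one piece, all requests sent with index $i$ go to the same group. By maximality of $i$, they all belong to $Y(a,a')$ for a single interval $(a,a']$ of level $i+1$. By (6), the piece contributes at most $3\cdot2^i$. So each level contributes at most $9P$.

There are at most $\gamma$ levels, so the phase contributes at most

$$32kd\gamma+P+9P\gamma\le192\,kd\gamma .$$

Summing over phases gives $768\,d\gamma\,\tau(X)=\Delta\,\tau(X)$. □

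*4) Recursion:* We now apply Lemma 3 repeatedly.

**Theorem 1.** *Online set cover with an exact pricing oracle has a randomized algorithm that uses $\mathrm{poly}(n)$ time and calls in total. On a request set $X$, it buys at most $|X|$ sets, and in expectation at most*

$$O\big(\Lambda(n,\Delta)\log n\big)\cdot\tau(X).$$

*Proof.* For $\ell\ge1$ define

$$N_\ell(\lambda)=\lambda\prod_{i=0}^{\ell-1}\frac{\lambda}{\Delta^i}=\frac{\lambda^{\ell+1}}{\Delta^{\binom{\ell}{2}}}.$$

For $\ell\ge2$ we have $N_\ell(\lambda)=\lambda\Delta\,N_{\ell-1}(\lambda/\Delta)$.

*Claim 1.* Suppose that $\lambda\ge\Delta^{\ell-1}$ and $|U|\le N_\ell(\lambda)$. Then a recursion of depth $\ell$ covers any nonempty $X\subseteq U$ online, selecting at most $6144\,\ell\lambda\,\tau(X)$ sets.

*Proof.* If $\ell=1$, then $|U|\le\lambda^2$. Greedily select sets that cover more than $\lambda$ new elements of $U$. There are at most $\lambda$ of them. For each request outside these sets, select one set containing it. Weight $1/\lambda$ on those requests is a packing, so there are at most $\lambda\tau(X)$ of them. The total is at most $2\lambda\tau(X)$.

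If $\ell\ge2$, apply Lemma 3 with $g=\lfloor N_{\ell-1}(\lambda/\Delta)\rfloor\ge1$. Then $|U|/(g\Delta)\le2\lambda$. When a group receives its first request, start on it the algorithm with parameters $\ell-1$ and $\lambda/\Delta$. By induction, the total is at most

$$6144\,\lambda\,\tau(X)+6144(\ell-1)\frac{\lambda}{\Delta}\sum_G\tau(X_G)\le6144\,\ell\lambda\,\tau(X).\qquad\square$$

Let $\ell$ attain the minimum in (1) for $D=\Delta$, and let $\lambda=\Lambda(n,\Delta)$. Then $N_\ell(\lambda)=n$. If $\ell\ge2$, minimality gives $N_{\ell-1}(\lambda)\le n$, and so

$$\lambda/\Delta^{\ell-1}=N_\ell(\lambda)/N_{\ell-1}(\lambda)\ge1.$$

Thus Claim 1 applies to $U=E$. Since $\lambda\le\sqrt n$, it also follows that $\ell=O(\log n)$.

We buy a selected set only when it is needed for the current request. The cost is then at most $|X|$, and at most the number of selected sets.

Each request passes through at most $\ell$ recursive instances. So the running time and the number of estimates are polynomial in $n$. These bounds, and the feasibility of the cover, hold whether or not the estimates are accurate. Choose the sample sizes so that all estimates are accurate with probability at least $1-1/n$. Failure then adds at most $1\le\tau(X)$ to the expected cost. □

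### B. Algorithm for Multicover

**Theorem 2.** *Problem 1, with an exact pricing oracle, has a randomized algorithm of competitive ratio $O(\Lambda(n,\Delta)\log^2n)$. Its time and number of calls per request are polynomial in $n$ and the bit length of the requirements.*

*Proof.* For each $j\ge0$, keep a copy of the algorithm of Theorem 1, started when first needed. Give $e$ to copy $j$ when $r_e$ first exceeds $2^{j-1}$, and repeat every purchase of that copy $2^j$ times. Copy $\lceil\log r_e\rceil$ then meets the requirement of $e$.

Let $X_j$ be the input of copy $j$, and let $y$ be an optimal packing of $X_j$. Every set has $y$-weight at most 1, so

$$\mathrm{OPT}\ge\sum_e r_ey_e\ge2^{j-1}\tau(X_j).$$

Each copy therefore has expected cost $O(\Lambda(n,\Delta)\log n)\cdot\mathrm{OPT}$.

Let $J$ be the largest index used. Copy $j$ never costs more than $n2^j$, so the copies with $j\le J-\log n$ together cost at most $2^{J+1}\le4\,\mathrm{OPT}$. Only $O(\log n)$ other copies remain. □

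## IV. LOWER BOUNDS

In this section the algorithm has unlimited computing power and makes at most $Q\ge1$ oracle calls in total. Put

$$\delta=\lceil\log(4nQ)\rceil,\qquad N=2^\delta .$$

If a construction uses fewer than $n$ elements, we add dummy elements that belong to every set and are never requested.

### A. Randomized Algorithms

**Theorem 3.** *Suppose that $D=\log m/(2\delta\log n)\ge2$. For every randomized algorithm making at most $Q$ calls, there is a set cover instance with $n$ elements, at most $m$ sets and an exact oracle, on which $\mathrm{OPT}=1$ and the expected cost is at least $\Lambda(n,D)/(12\delta)$.*

The requests will correspond to the leaves of a tree. Below each node, they lie in one of $N$ candidate regions. The family offers every candidate except the correct one. To learn about later requests, the algorithm must ask a query whose best candidate is the missing one.

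*Proof.* We may assume $\Lambda(n,D)\ge2$, since otherwise the bound is trivial.

*1) The tree.* Let $B$ be the largest power of two at most $2D$, so that $B\ge D$. Let $L\ge2$ be the largest power of two at most $\Lambda(n,B)$. Write $L=bB^{\ell-1}$, where $b$ is a power of two and $2\le b\le B$. Since $L\le\sqrt n$, we have $\ell\le(\log n)/2\le\delta/2$.

Take an ordered tree of height $\ell$ in which nodes of height 1 have $b$ children and higher nodes have $B$ children. Number its leaves $1,\dots,L$ from left to right. Write $h(v)$ for the height of $v$. A leaf has height 0 and counts as lying below itself.

For $0\le h<\ell$, let $q_h=bB^h$, the number of leaves below a node of height $h+1$. The elements are the pairs $(i,z)$, where $i$ is a leaf and $z\in\prod_{h=0}^{\ell-1}\mathbb F_{q_h}$. Their number is

$$L\prod_h q_h=L^{\ell+1}/B^{\binom{\ell}{2}}\le n,$$

because $L\le\Lambda(n,B)$.

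Fix a set $\Pi_h$ of exactly $N$ polynomials over $\mathbb F_{q_h}$, of degree less than $\delta$, that is closed under adding constants. This is possible because $q_h$ divides $N$ and $N\le q_h^\delta$. Enumerate the field, and let $\pi(i)$ be the value of $\pi$ at field element number $i\bmod q_h$. We use two facts.

- A uniform member of $\Pi_h$ takes a uniform value at every leaf.
- Two distinct members agree on at most $\delta-1$ leaves below any one node of height $h$, since those leaves give distinct evaluation points.

*2) Requests and sets.* Each non-root node $v$ receives an independent uniform *secret* $\pi_v\in\Pi_{h(v)}$. For $\pi\in\Pi_{h(v)}$, define the region

$$C(v,\pi)=\big\{(i,z): i\text{ is below }v,\ z_{h(v)}=\pi(i),\ z_{h(u)}=\pi_u(i)\text{ for every non-root proper ancestor }u\text{ of }v\big\}.$$

The requests are $x_1,\dots,x_L$, where $x_i=(i,z)$ has $z_{h(u)}=\pi_u(i)$ for every non-root node $u$ on the path to leaf $i$. For $i$ below $v$, it follows that $x_i\in C(v,\pi)$ exactly when $\pi(i)=\pi_v(i)$. Also, $C(v,\pi_v)$ contains every region of every proper descendant of $v$.

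*Time $t$* runs from the arrival of $x_t$ until the next arrival, and time 0 precedes $x_1$. A node is *open* at time $t$ if it is the root or has a leaf $i\le t$ below it. Otherwise it is *closed*. Let $F_t$ be the set of closed nodes with an open parent.

The leaf sets of the nodes in $F_t$ partition $\{t+1,\dots,L\}$. At each height, at most one node has both a leaf $\le t$ and a leaf $>t$ below it. So the nodes of $F_t$ of any one height are siblings, and

$$|F_t|\le\min(\ell B,n),\qquad \sum_{v\in F_t}\frac{\#\{\text{leaves below }v\}}{q_{h(v)}}\le\ell. \tag{7}$$

For $0\le t\le L$, a set of *type $t$* has the form

$$\{x_1,\dots,x_t\}\cup\bigcup_{v\in F_t}C(v,\pi'_v),\qquad \pi'_v\in\Pi_{h(v)}\setminus\{\pi_v\}. \tag{8}$$

Let $\mathcal S$ consist of all sets of all types. Then

$$\log|\mathcal S|\le\log(L+1)+\delta\ell B\le\delta B\log n\le\log m .$$

Every element lies in $C(v,\pi)$ for some child $v$ of the root and for $N/L\ge2$ polynomials $\pi$. Hence the sets of type 0 cover all elements. The set of type $L$ covers all requests, so $\mathrm{OPT}=1$.

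*3) The oracle.* Fix an order on each $\Pi_h$. Given $w$, the oracle chooses for each $v$ the first maximizer $\pi'_v$ of $w(C(v,\pi))$ over $\pi\ne\pi_v$. Through (8), these choices give one set $S_t$ of each type. The oracle returns the heaviest, preferring the smallest type in a tie. The parts of (8) are disjoint, so this oracle is exact.

We compare it with a *simulated oracle*, which at time $t$ differs in two ways. It considers only types $a\le t$. For $v\in F_t$, it takes the first maximizer over all of $\Pi_{h(v)}$.

A node of $F_a$ with $a\le t$ is either open at time $t$ or belongs to $F_t$. So simulated answers depend only on the secrets of open nodes. Call a query at time $t$ a *hit* if the unrestricted first maximizer equals $\pi_v$ for some $v\in F_t$.

*Claim 2.* On a query that is not a hit, the two oracles give the same answer.

*Proof.* They construct the same sets $S_0,\dots,S_t$. Consider $t'>t$ and $v\in F_t$. If $v$ is closed at time $t'$, the part of $S_{t'}$ below $v$ is a region of $v$. Otherwise that part lies inside $C(v,\pi_v)$. Since the query is not a hit, $S_t$ uses a heaviest region among all $N$ regions of $v$. The two sets agree on leaves $1,\dots,t$. Hence $w(S_{t'})\le w(S_t)$, and the true oracle does not choose type $t'$. □

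*4) Counting purchases.* Run the algorithm against the simulated oracle, stopping it if it attempts more than $Q$ calls. Everything through time $t$ is determined by its coins and the secrets open at that time. The closed secrets remain independent and uniform. By (7), each query is a hit with conditional probability at most $n/N$. So a hit occurs with probability at most $Qn/N\le1/4$.

Put $J=\lceil L/(3\delta)\rceil-1$. Consider one of the first $J$ purchases. Say it is made at time $t$, has type $a\le t$, and uses the polynomials $\pi'_v$ for $v\in F_a$. Call leaf $i$ *lucky* for this purchase if it lies below a node $v\in F_a$ that is closed at time $t$, and $\pi'_v(i)=\pi_v(i)$.

Such nodes belong to $F_t$. By (7), the purchase has at most $\ell$ lucky leaves in conditional expectation. By Markov's inequality, the first $J$ purchases have more than $4J\ell$ lucky leaves in total with probability at most $1/4$.

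With probability at least $1/2$, there is no hit and this total is at most $4J\ell$. By Claim 2, the simulated run is then the true run, and all purchased sets satisfy $\pi'_v\ne\pi_v$.

A purchase at time $t$ can serve only the requests $x_t,\dots,x_L$. Apart from its lucky leaves, it can serve $x_t$ and later requests below a node of $F_a$ that is already open. Only one open node of $F_a$ can have a leaf beyond $t$, namely the one above leaf $t$. Below that node, the purchased set contains at most $\delta-1$ requests.

The first $J$ purchases therefore serve at most $J(\delta+4\ell)\le3\delta J<L$ requests. So at least $J+1\ge L/(3\delta)$ purchases are made. The expected cost is at least $L/(6\delta)\ge\Lambda(n,D)/(12\delta)$, and some fixed choice of secrets attains this bound. □

*Remark.* The bound also holds for a family consisting only of maximal sets, with $Q$ replaced by $(n+1)Q$ in the definition of $\delta$. Given an answer $S$, query the indicator of $S\cup\{e\}$ for each $e$ in turn, and replace $S$ by the new answer whenever that answer contains $S\cup\{e\}$. This simulates an oracle for the maximal members of $\mathcal S$. Thus Theorem 3 applies to the MIFSs of an abstract interference model. We do not claim that the instance arises from devices in the plane.

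### B. The Optimal Ratio

**Corollary 1.** *Let $n\to\infty$ and $\log m=(\log n)^{\omega(1)}$. Allow $Q$ exact calls, where $Q\ge n^c$ for a sufficiently large absolute constant $c$, and $\log Q=(\log m)^{o(1)}$. The optimal randomized competitive ratio for online set cover is*

1. *$n^{\rho(\beta)+o(1)}$ if $\log m=n^{\beta+o(1)}$ for a fixed $0<\beta\le1$, where $\rho(\beta)=\min_{\ell\ge1}\big(1+\beta\binom{\ell}{2}\big)/(\ell+1)$;*
2. *$\exp\big((1+o(1))\sqrt{2\ln n\,\ln\ln m}\big)$ if $\log m=n^{o(1)}$.*

*The algorithm of Theorem 2 achieves the same ratios for multicover.*

*Proof.* Both $\Delta$ and the parameter $D$ of Theorem 3 equal $(\log m)^{1+o(1)}$. The factors $\delta$ and $\log^2n$ are $(\log m)^{o(1)}$. Part 1 follows from (1) and the continuity of $\rho$.

For part 2, substituting $j=\ell+1$ in (1) gives

$$\ln\Lambda(n,D)=\min_{j=2,3,\dots}\Big(\frac{\ln(nD)}{j}+\frac j2\ln D\Big)-\frac32\ln D .$$

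For $D\le n$, the real minimizer $\sqrt{2\ln(nD)/\ln D}$ is at least 2, and rounding it up costs at most $\frac12\ln D$. Hence

$$\ln\Lambda(n,D)=\sqrt{2\ln n\ln D}+O(\ln D).$$

The error term is of lower order because $\ln D=o(\ln n)$. The same calculation applies to $\Delta$. □

The ratio in part 2 is $n^{o(1)}$, yet it exceeds every fixed power of $\log m\log n$.

### C. Deterministic Algorithms and Approximate Oracles

**Theorem 4.** *The following hold for online set cover with at most $Q$ calls.*

1. *If $m>Q+n$, every deterministic algorithm has ratio at least $\lfloor\sqrt n\rfloor$, even with an exact oracle.*
2. *Suppose that $\log m\ge\delta\log n$, and that the oracle may return any set with at least one fifth of the maximum weight, depending on the history. Then every randomized algorithm has ratio $\Omega(\sqrt n)$.*

*Proof.* (1) Let $s=\lfloor\sqrt n\rfloor$. Answer each query with the $s$ heaviest elements. While fewer than $s$ sets have been bought, request an uncovered element. This takes at most $s$ requests.

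Let $\mathcal S$ consist of the answers, one $s$-set containing all requests, and at most $n$ further $s$-sets covering $E$. All answers are exact for this family. The algorithm pays at least $s$, while $\mathrm{OPT}=1$.

(2) Let $q$ be the largest power of two at most $\sqrt n$. The elements are $\mathbb F_q\times\mathbb F_q$, and the first coordinate is the *column*. Request one independent uniform element from each column in turn. The sets are the prefixes of the request sequence and the graphs of polynomials of degree less than $\delta$. There are at most $q^\delta+q+1\le m$ of them.

The simulated oracle returns the heavier of the current prefix and a heaviest graph. Let $M$ be the weight of that graph, and assume $M>0$, since otherwise all weights vanish. The answer is valid whenever the future requests weigh at most $4M$.

By interpolation, the $\min(\delta,q)$ largest column maxima sum to at most $M$. Every element in any other column therefore weighs at most $M/\delta$. Let $Z$ be the weight of the future requests in those other columns. Averaging over constant polynomials gives $\mathbb EZ\le M$. Independence and the bound $\exp(x)\le1+2x$ on $[0,1]$ give $\mathbb E\exp(\delta Z/M)\le\exp(2\delta)$. Hence

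$$\Pr[Z>3M]\le\exp(-\delta)\le1/(4Q).$$

The true oracle gives the simulated answer when it is valid, and an exact answer otherwise. The two runs coincide with probability at least $3/4$.

In the simulated run, a purchased set contains at most one future request in conditional expectation. As in Theorem 3, with probability at least $1/2$ the first $J$ purchases of the true run serve at most $5J$ requests. Taking $J=\lceil q/5\rceil-1$ shows that the expected cost is at least $q/10$, while $\mathrm{OPT}=1$. □

## V. RELATED WORK

The covering formulation of spatial reuse appears in [2], and its online version in [1]. Alon et al. [3] gave the $O(\log m\log n)$ algorithm for online set cover, and [4], [5] treat general covering programs. Levin [6] proved that this ratio is nearly optimal for randomized algorithms even with unlimited computation. These works give the algorithm all sets containing a request. The greedy base case of our recursion is the standard argument behind universal set cover, studied by Jia et al. [7].

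Optimization oracles have been studied more extensively in online learning. Our potential is an expected perturbed maximum, an idea from Kalai and Vempala [9]. Perturbation by randomly sampled domain points appears in [10], [11]. For a finite domain, Haghtalab et al. [11] obtain regret with a polynomial dependence on the domain size. The watch list plays the role that a Winnow-type predictor [12] would play if the sets could be enumerated. Shrinking the ground set recursively is in the spirit of the container method [13], [14]. The new steps are the batch inequality of Lemma 1 and the grouping of Lemma 3.

Hazan and Koren [15] showed that an optimization oracle does not make learning with $m$ experts possible in time polylogarithmic in $m$. Attias, Hanneke and Ramaswami [16] proved oracle lower bounds on mistakes by hiding future instances in a continuous domain. In Theorem 3 the ground set is known, and the number of calls may far exceed its size. Its proof uses two standard tools: comparison with a simulated oracle, and graphs of polynomials as sets with small intersections [17].

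## VI. CONCLUSIONS

An online allocator need not list the interference-free sets. With an exact pricing oracle and polynomial overhead, it achieves ratio $n^{o(1)}$ whenever $\log m=n^{o(1)}$. In general it cannot recover the guarantee available with the full list. Corollary 1 determines the optimal ratio, up to a factor $1+o(1)$ in its logarithm, when $\log m=(\log n)^{\omega(1)}$.

These results count oracle calls. Exact pricing may itself be NP-hard for a given interference model, and we have not optimized the polynomial overhead. Departures and changes to the family are outside our guarantees. It remains open whether planar interference permits better ratios, and what the exact trade-off is when $\log Q$ is a fixed power of $\log m$.
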